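# Intersections of Three and Four Balls with the Rank Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the exact results known for two balls with rank radii extend to more balls. We first show that, over any field, three balls have a common point if and only if they meet pairwise and their radii sum to at least an explicit invariant of the centers. The proof finds a rank median of three arbitrary matrices with polynomially many field operations. We then derive an analytical expression for the volume of the intersection of any three balls over $\mathrm{GF}(q)$, which can be evaluated in polynomial time for fixed $q$. Finally, for every fixed $q$, we prove that deciding whether four balls have a common point is NP-complete, and that computing the volume of their intersection or their union is #P-complete.

**Keywords.** Rank metric codes, geometrical properties, intersection number, rank median, matrix pencils, computational complexity.

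## I. Introduction

Rank metric codes are used in network coding, storage, and cryptography (see [2], [3] and their references). Many of their properties are governed by the way balls overlap. A code has covering radius at most $\rho$ when the balls of radius $\rho$ around its codewords fill the space. It can be list decoded to radius $\rho$ with lists of size $L$ when no $L+1$ of these balls have a common point.

Two balls are well understood. The volume of their intersection depends only on the radii and the distance between the centers, and Gadouleau and Yan [1] expressed it through $q$-Krawtchouk polynomials. For the union of more balls they gave only an upper bound. They had observed in [2] that the pairwise distances do not determine the volume of a triple intersection. This raises the question of how many balls admit an exact and efficient treatment. In the Hamming metric, intersection volumes are given by explicit sums [4], and the existence of a common point is decidable in polynomial time for any fixed number of balls [5].

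A related question arises in comparative genomics, where one seeks a *rank median* of three matrices, that is, a matrix minimizing the sum of the rank distances to them. A $4/3$-approximation is given in [6], and exact algorithms are known for real orthogonal inputs such as genome matrices [7], [8]. We know of no efficient exact algorithm for arbitrary inputs.

In this paper, we show that the boundary in the rank metric lies between three and four balls. We first characterize when three balls have a common point, and thereby solve the unconstrained median problem for three matrices over any field (Proposition 1). We then obtain the volume of the intersection of any three balls over a finite field (Propositions 2 and 3). For four balls, we show that both problems are intractable over every finite field, even when the centers are pairwise at maximum distance (Proposition 4). To our knowledge these results are new. The known methods on which they draw are credited where they are used.

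## II. Preliminaries

We work in $\mathbb F^{m\times n}$, where $\mathbb F$ is a field, with the distance $\mathrm{rk}(X-Y)$. For $\mathbb F=\mathrm{GF}(q)$ this is the space $\mathrm{GF}(q^m)^n$ of [1]. The ball with center $A$ and integer radius $r\ge0$ is denoted by $B(A,r)$.

Let $\alpha(m,r)=\prod_{t=0}^{r-1}(q^m-q^t)$ and ${n\brack r}=\alpha(n,r)/\alpha(r,r)$. Put $\gamma(e,w)=(-1)^{e-w}q^{\binom{e-w}{2}}{e\brack w}$ for $e\ge w$, and $\gamma(e,w)=0$ otherwise. By $q$-binomial inversion,
$$\sum_e\gamma(e,w){x\brack e}=\begin{cases}1&\text{if }x=w,\\0&\text{otherwise.}\end{cases}\tag{1}$$

The graph of $A$ is $\Gamma(A)=\{(u,Au)\}\subseteq\mathbb F^n\oplus\mathbb F^m$. The graphs are exactly the $n$-dimensional subspaces that meet $\Gamma_\infty=0\oplus\mathbb F^m$ trivially, and
$$\dim(\Gamma(X)\cap\Gamma(A))=n-\mathrm{rk}(X-A).$$

Three centers define the pencil $x_1A_1+x_2A_2+x_3A_3$, where $x_3=-x_1-x_2$. By Kronecker's theorem, this pencil is equivalent to a direct sum of indecomposable *blocks*. Each block either has size $a\times b$ with $|a-b|=1$, possibly with $ab=0$, or is square with a single elementary divisor, which is a power of an irreducible binary form $p$. We consider $p$ up to a scalar, and denote by $\lambda_p$ the partition formed by the exponents with which it occurs. The conjugate of a partition $\lambda$ is $\lambda'$.

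## III. Common Points of Three Balls with Rank Radii

In this section $\mathbb F$ is arbitrary. We begin with a lemma on pairs of linear maps. When one map is the identity, it gives the maximum dimension of an anti-invariant subspace, which was determined in [9], [10].

**Lemma 1.** *Let $\varphi,\psi:Z\to V$ be linear maps of finite-dimensional spaces with $\varphi Z+\psi Z=V$. Call $z_1,\dots,z_b\in Z$ free if the $2b$ vectors $\varphi z_t,\psi z_t$ are linearly independent. The maximum size of a free family is*
$$\min\Big\{\Big\lfloor\frac{\dim V}{2}\Big\rfloor,\ \min_{(x,y)\in\mathbb F^2\setminus\{0\}}\mathrm{rk}(x\varphi+y\psi)\Big\}.$$

*Proof.* Replacing $(\varphi,\psi)$ by two linear combinations with an invertible coefficient matrix does not affect the statement, and the upper bound follows. Suppose that $z_1,\dots,z_b$ is free and that $b$ is less than the minimum. We construct a larger free family. Let $S$ be the span of the $2b$ vectors, so that $\dim V/S\ge2$.

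If $\varphi z$ and $\psi z$ are independent modulo $S$ for some $z$, we add $z$ to the family. Otherwise the pairs $(\varphi z,\psi z)$ modulo $S$ form a linear space of tensors $u\otimes c\in(V/S)\otimes\mathbb F^2$ of rank at most one. Two nonzero such tensors with independent $u$ have proportional $c$, since their sum has rank at most one. The vectors $u$ span $V/S$, so two of them are independent, and any other is independent of one of these two. Hence all the $c$ are proportional. After changing $(\varphi,\psi)$, we may assume that $\psi Z\subseteq S$, and therefore $\varphi Z+S=V$.

Since $\mathrm{rk}\,\psi>b$, the space $\psi Z$ contains a nonzero vector of $\langle\varphi z_1,\dots,\varphi z_b\rangle$. After changing the basis of $\langle z_1,\dots,z_b\rangle$, we have $\psi z=\varphi z_1$ for some $z$. Let $S'$ be spanned by the $\varphi z_t,\psi z_t$ with $t\ge2$, and let $Z'=\psi^{-1}(S')$. The vectors $\psi z_1,\psi z$ span $S/S'$, so $Z=\langle z_1,z\rangle+Z'$ and
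$$V=S+\langle\varphi z\rangle+\varphi Z'.$$
By adding an element of $Z'$ to $z$ if necessary, we may assume that $\varphi z\notin S$, while keeping $\psi z\equiv\varphi z_1$ modulo $S'$. Since $\dim V/S\ge2$, there is $w\in Z'$ with $\varphi w\notin S+\langle\varphi z\rangle$.

Modulo $S'$, the images of $z$ and $z_1+w$ are $\varphi z$, $\varphi z_1$, $\varphi z_1+\varphi w$, and $\psi z_1$. These are independent, so $z,z_1+w,z_2,\dots,z_b$ is free. ∎

The proof is an algorithm that uses polynomially many field operations. In particular, since $z\mapsto\varphi z\wedge\psi z$ is quadratic, the first test need only be made on a basis of $Z$ and on its pairwise sums.

We now fix $A_1,A_2,A_3\in\mathbb F^{m\times n}$. For $\{i,j,k\}=\{1,2,3\}$, let
$$d_k=\mathrm{rk}(A_i-A_j),\qquad K_k=\ker(A_i-A_j).$$
Any two of the $K_k$ have the same intersection, denoted by $K_0$. Put $K=K_1+K_2+K_3$. These subspaces also underlie the approximation in [6]. To obtain an exact result we need in addition
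$$Z=\Big\{(u_1,u_2,u_3)\in(\mathbb F^n)^3:\ \sum_iu_i=0,\ \sum_iA_iu_i=0\Big\}.$$
Let $\pi_1,\pi_2,\pi_3:Z\to\mathbb F^n$ be the projections, and let $E=\pi_1Z+\pi_2Z$, which contains $K$. Define
$$\nu=\min\Big\{\Big\lfloor\frac{\dim E+\dim K}{2}\Big\rfloor,\ \min_{(x,y)\ne0}\dim\big(K+(x\pi_1+y\pi_2)Z\big)\Big\},\qquad \mu=2n-\dim K_0-\nu.\tag{2}$$

**Proposition 1.** *We have $\min_X\sum_i\mathrm{rk}(X-A_i)=\mu$. The three balls $B(A_i,r_i)$ have a common point if and only if*
$$r_1+r_2\ge d_3,\qquad r_1+r_3\ge d_2,\qquad r_2+r_3\ge d_1,\qquad r_1+r_2+r_3\ge\mu.\tag{3}$$
*A median, and a common point when one exists, can be found with polynomially many field operations.*

*Proof.* After a translation and a change of basis, $A_3=0$ and the last $\dim K_0$ columns of all three centers vanish. Deleting these columns does not change which radii admit a common point. It lowers $n$, $\dim K_0$, and $\nu$ by the same amount, and so preserves $\mu$. We may thus assume that $K_0=0$ and $\mu=2n-\nu$.

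*Necessity.* The first three conditions are triangle inequalities. For any $X$, let $T_i=\ker(X-A_i)$ and
$$R=\{(u_1,u_2,u_3)\in T_1\times T_2\times T_3:\ u_1+u_2+u_3=0\}.$$
Then $R\subseteq Z$, because $\sum A_iu_i=X\sum u_i=0$. Moreover, $\sum\dim T_i\le n+\dim R$, so that $\sum\mathrm{rk}(X-A_i)\ge2n-\dim R$. It suffices to show that $\dim R\le\nu$.

Let $L_k=T_i\cap T_j\subseteq K_k$. Since $T_1\cap T_2\cap T_3\subseteq K_0=0$, the sum $L_1+L_2+L_3$ is direct. We also have $\dim\pi_kR=\dim R-\dim L_k$. The summation map $\bigoplus_k\pi_kR\to E$ has kernel $R$, whence
$$2\dim R\le\dim E+\sum_k\dim L_k\le\dim E+\dim K.$$

Now let $\pi=x\pi_1+y\pi_2$ with $(x,y)\neq0$. If $xy(x-y)=0$, then $\pi$ is a nonzero scalar times some $\pi_k$. The subspace $\pi R\subseteq T_k$ meets $L_k$ trivially, so $\dim(L_k+\pi R)=\dim R$. If $xy(x-y)\neq0$, an element of $R$ killed by $\pi$ has the form $(yw,-xw,(x-y)w)$ with $w\in T_1\cap T_2\cap T_3$, so $\pi$ is injective on $R$. In both cases $\dim R\le\dim(K+\pi Z)$. Thus $\dim R\le\nu$.

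*Sufficiency.* We apply Lemma 1 to the maps $Z\to E/K$ induced by $\pi_1$ and $\pi_2$. It gives $b=\nu-\dim K$ elements $z_t\in Z$ such that the $2b$ vectors $\pi_1z_t,\pi_2z_t$ are independent modulo $K$. Let $P$ be the span of these vectors, and put
$$l=\sum_k\dim K_k-\dim K,\qquad s=n-\dim K-2b.$$

Choose any decompositions $l=l_1+l_2+l_3$ and $s=s_1+s_2+s_3$ into nonnegative integers. There are subspaces $K_k'\subseteq K_k$ of codimension $l_k$ with $K=K_1'\oplus K_2'\oplus K_3'$. To see this, start with $K_k'=K_k$. As long as the sum is not direct, there is a nontrivial relation $w_1+w_2+w_3=0$ with $w_k\in K_k'$, and all three terms are nonzero because $K_0=0$. For any $k$ of our choice, we may replace $K_k'$ by a hyperplane avoiding $w_k$ without changing the sum. The process ends after $l$ steps.

Write $\mathbb F^n=K\oplus P\oplus S_1\oplus S_2\oplus S_3$ with $\dim S_k=s_k$. Define $X$ to agree with $A_i$ and $A_j$ on $K_k'$, with $A_k$ on $S_k$, with $A_1$ on each $\pi_1z_t$, and with $A_2$ on each $\pi_2z_t$. By the definition of $Z$, it also agrees with $A_3$ on each $\pi_3z_t$. The distances $\rho_i=\mathrm{rk}(X-A_i)$ therefore satisfy
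$$\rho_i\le n-\dim K_j'-\dim K_k'-b-s_i.$$
Adding these inequalities gives
$$\rho_1+\rho_2+\rho_3\le2n-\nu=\mu,\qquad \rho_i+\rho_j\le d_k+l_k+s_k.\tag{4}$$
Hence $X$ is a median.

Suppose now that (3) holds. The integers $\sigma_k=r_i+r_j-d_k$ are nonnegative, and their sum is at least $2\mu-\sum_kd_k=l+s$. We can thus choose the decompositions so that $l_k+s_k\le\sigma_k$. By (4), $\rho_i+\rho_j\le r_i+r_j$ for all pairs.

If $X$ is not already a common point, we may assume that $\rho_1=r_1+\tau$ with $\tau>0$. Then $\rho_2\le r_2-\tau$ and $\rho_3\le r_3-\tau$. Write $X-A_1$ as a sum of $\rho_1$ matrices of rank one, and subtract $\tau$ of them from $X$. The result lies in all three balls. Apart from Lemma 1, every step is carried out by Gaussian elimination. ∎

The algorithm runs in polynomial time over finite fields, and also over $\mathbb Q$. Indeed, a minor certifying freeness in Lemma 1 has degree at most two in each coordinate of each $z_t$ with respect to a fixed basis of $Z$. After each augmentation, these coordinates can therefore be replaced one at a time by elements of $\{0,1,2\}$.

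We note two consequences of Proposition 1. First, the smallest radius of a ball containing three given codewords is
$$\max\{\lceil d_1/2\rceil,\lceil d_2/2\rceil,\lceil d_3/2\rceil,\lceil\mu/3\rceil\},$$
which determines the radius for list decoding with lists of size two. Second, over $\mathrm{GF}(2)$ a tensor of rank one with two slices is $(Y,Y)$, $(Y,0)$, or $(0,Y)$, where $\mathrm{rk}\,Y=1$. The rank of any binary $2\times m\times n$ tensor $(A_1,A_2)$ is thus the value of $\mu$ for the centers $A_1,A_2,0$. The classical formula for the rank of such tensors [11] requires a sufficiently large field.

The existence of a common point can also be phrased as the completion of a pencil to a diagonal one. General completion problems of this kind are studied by different methods in [12], [13].

## IV. Volume of the Intersection of Three Balls

From now on $\mathbb F=\mathrm{GF}(q)$. For $0\le r_i\le n$, let $J(r_1,r_2,r_3)$ be the number of matrices $X$ with $\mathrm{rk}(X-A_i)=r_i$ for $i=1,2,3$. The volumes of the intersection and the union of three balls are sums of these numbers. We compute them by counting subrepresentations of the four subspace quiver.

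A *system* $N$ consists of finite-dimensional spaces $N_*,N_0,\dots,N_3$ and linear maps $N_i\to N_*$. Its dimension vector is denoted by $\underline N$. For vectors $c$ and $e=(e_*;e_0,\dots,e_3)$ in $\mathbb N^5$, put
$$\langle c,e\rangle=c_*e_*+\sum_{i=0}^3c_i(e_i-e_*),\qquad\partial(e)=\sum_{i=0}^3e_i-2e_*.$$
We call $\partial(e)$ the *defect* and $\partial(e)/e_*$ the *slope*, the latter being $+\infty$ when $e_*=0$. Let $\Phi_-$ and $\Phi_+$ be the sets of vectors with $\langle e,e\rangle=1$ and with negative and positive defect, respectively. A system is *regular* if all its indecomposable summands have defect zero. We use the following standard facts, valid over any field [14].

1. $\langle\underline N,\underline N'\rangle=\dim\mathrm{Hom}(N,N')-\dim\mathrm{Ext}^1(N,N')$.
2. Up to isomorphism, the indecomposable systems of nonzero defect consist of one system $N(e)$ of dimension vector $e$ for each $e\in\Phi_-\cup\Phi_+$. Each has endomorphism ring $\mathbb F$.
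3. Let $N\not\cong N'$ be indecomposable and not both regular. If the slope of $N$ is at most that of $N'$, then $\mathrm{Hom}(N',N)=0=\mathrm{Ext}^1(N,N')$.
4. Regular systems are closed under kernels, images, cokernels, and extensions.

Fact 3 is the usual ordering of the Auslander–Reiten quiver. Its successive preprojective columns have slopes $-2/1,-2/2,-2/3,\dots$, and its preinjective columns have slopes $\dots,2/2,2/1,+\infty$. It implies that a subsystem of a regular system has no summand of positive defect, and so is regular if and only if its defect is zero.

The centers define the system $M$ with $M_*=\mathbb F^n\oplus\mathbb F^m$, $M_0=\Gamma_\infty$, and $M_i=\Gamma(A_i)$, the maps being inclusions. Let $f_e$ be the number of its subsystems of dimension vector $e$. A subsystem is a subspace $W\subseteq M_*$ together with a subspace of each $W\cap M_i$. By (1),
$$J(r_1,r_2,r_3)=\sum_{e:\,e_*=n}f_e\,\gamma(e_0,0)\prod_{i=1}^3\gamma(e_i,n-r_i).\tag{5}$$

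Translating the centers preserves $M$ up to isomorphism, so we may take $A_3=0$. A morphism between two such systems preserves $\Gamma_\infty$ and $\Gamma(0)$, and is therefore the same thing as a morphism between their pencils. Hence the indecomposable summands of $M$ correspond to the Kronecker blocks. An $a\times b$ block has dimension vector $(a+b;a,b,b,b)$ and defect $b-a$. We denote by $M^{\mathrm{reg}}$ the sum of the square blocks.

We record our counts in formal series $\sum_ea_ey^e$ with rational coefficients and with the multiplication
$$y^cy^e=q^{-\langle c,e\rangle}y^{c+e}.$$
Any series with constant term 1 is invertible. We also need Birkhoff's formula [15]: over a discrete valuation ring with residue field of size $Q$, a finite module of type $\lambda$ has
$$\beta_Q(\lambda,\kappa)=\prod_{t\ge1}Q^{\kappa_{t+1}'(\lambda_t'-\kappa_t')}{\lambda_t'-\kappa_{t+1}'\brack\kappa_t'-\kappa_{t+1}'}_Q$$
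submodules of type $\kappa\subseteq\lambda$. Finally, let $\delta=(2;1,1,1,1)$, and let $\epsilon_k$ have ones in positions $*,0,k$ and zeros elsewhere.

**Lemma 2.** *The sum of $y^{\underline N}$ over all regular subsystems $N$ of $M^{\mathrm{reg}}$ is $G=\prod_pG_p$, where*
$$G_p=\begin{cases}\displaystyle\sum_{\kappa\subseteq\lambda_p}\beta_{q^{\deg p}}(\lambda_p,\kappa)\,y^{|\kappa|(\deg p)\delta}&\text{if }p\notin\{x_1,x_2,x_3\},\\[3mm]\displaystyle\sum_{\kappa\subseteq\lambda_p}\beta_q(\lambda_p,\kappa)\sum_{u=0}^{\kappa_1'}{\kappa_1'\brack u}\,y^{|\kappa|\delta-u\epsilon_k}&\text{if }p=x_k.\end{cases}$$

*Proof.* Suppose first that $M$ consists of the square blocks belonging to a single $p$. By symmetry we may assume that $p\ne x_1,x_2$. We can then normalize to $A_3=0$, $A_1=I$, and $A_2=C$, where $C$ is invertible and primary of type $\lambda_p$.

Each of $M_0,M_3$ is complementary to each of $M_1,M_2$. A subsystem $(W;W_0,\dots,W_3)$ of defect zero therefore satisfies $W=W_i\oplus W_j$ for all $i\in\{0,3\}$ and $j\in\{1,2\}$. In particular, $W_i=W\cap M_i$ for all $i$. Write $W_1=\{(u,u):u\in T\}$ and $W_0=0\oplus T'$. For $W=W_0\oplus W_1$ we have
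$$W\cap M_3\cong T\cap T',\qquad W\cap M_2\cong\{u\in T:(C-I)u\in T'\}.$$
The regular subsystems thus correspond to the pairs with
$$(C-I)T\subseteq T'\subseteq T,$$
and have dimension vectors $(\dim T)\delta-(\dim T/T')\epsilon_3$.

Here $T$ is any $C$-invariant subspace, say of type $\kappa$. If $p\ne x_3$, then $C-I$ is invertible and $T'=T$. If $p=x_3$, then $C-I$ is nilpotent and $T/(C-I)T$ has dimension $\kappa_1'$. This gives $G_p$ in both cases.

The same description identifies the composition factors in the category of regular systems. For $p\notin\{x_1,x_2,x_3\}$ they are copies of the block with elementary divisor $p$. For $p=x_k$ they have dimension vectors $\epsilon_k$ and $\delta-\epsilon_k$. The parts of $M^{\mathrm{reg}}$ belonging to different $p$ have no composition factor in common, so every regular subsystem is a direct sum of regular subsystems of these parts. The form $\langle\cdot,\cdot\rangle$ vanishes between exponents from different $G_p$, and the product formula follows. ∎

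We now pass from regular subsystems to all subsystems. Put
$$h(e)=\sum_U\max\{0,\langle e,\underline U\rangle\},$$
where $U$ runs over the blocks of $M$, with multiplicity. Let $g$ be the sum of the dimension vectors of the blocks with more columns than rows, and let $\theta$ be the linear map $y^e\mapsto q^{\langle e,g\rangle}y^e$. Define
$$\Omega=\sum_e\frac{q^{e_*(e_0+e_1+e_2+e_3)}}{\alpha(e_*,e_*)\prod_{i=0}^3\alpha(e_i,e_i)}\,y^e,\qquad \Pi_\pm(h)=\prod_{e\in\Phi_\pm}\ \sum_{t\ge0}\frac{q^{t\,h(e)}}{\alpha(t,t)}\,y^{te},$$
with the factors arranged by increasing slope. The series $\Pi_\pm(0)$ are obtained by replacing $h$ with zero.

**Proposition 2.** *For any three centers, $J(r_1,r_2,r_3)$ is given by (5), where*
$$\sum_ef_ey^e=\Pi_-(h)\;\theta\big(G\,\Pi_-(0)^{-1}\,\Omega\,\Pi_+(0)^{-1}\big)\;\Pi_+(h)\;\Omega^{-1}.\tag{6}$$
*For fixed $q$, the volumes of the intersection and the union of any three balls can be computed in time polynomial in $m$ and $n$.*

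*Proof.* For a system $U$, let
$$H(U)=\sum_N\frac{|\mathrm{Hom}(N,U)|}{|\mathrm{Aut}\,N|}\,y^{\underline N},$$
where $N$ runs over the isomorphism classes of systems. Let $H^{\mathrm{reg}}(U)$ be the same sum over regular $N$. The orbit-stabilizer theorem gives $H(0)=\Omega$. We evaluate these series in two ways.

First, we sort homomorphisms by image and kernel. Let $F^N_{I,L}$ be the number of subsystems of $N$ that are isomorphic to $L$ and have quotient isomorphic to $I$. Riedtmann's formula [16], summed over $N$, gives
$$\sum_N\frac{F^N_{I,L}}{|\mathrm{Aut}\,N|}=\frac{q^{-\langle\underline I,\underline L\rangle}}{|\mathrm{Aut}\,I|\,|\mathrm{Aut}\,L|}.$$
Exactly $F^N_{I,L}|\mathrm{Aut}\,I|$ maps $N\to M$ have a given image $I\subseteq M$ and a kernel isomorphic to $L$. By Fact 4, the same count applies within the regular systems. Using Lemma 2, we obtain
$$H(M)=\Big(\sum_ef_ey^e\Big)\Omega,\qquad H^{\mathrm{reg}}(M^{\mathrm{reg}})=G\,H^{\mathrm{reg}}(0).\tag{7}$$

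Second, we decompose $N$ into its regular part and powers $N(e)^t$, ordered by slope. If $\mathrm{Hom}(N'',N')=0=\mathrm{Ext}^1(N',N'')$, then
$$|\mathrm{Aut}(N'\oplus N'')|=|\mathrm{Aut}\,N'|\,|\mathrm{Aut}\,N''|\,q^{\langle\underline N',\underline N''\rangle}.$$
By Fact 3, the term of $N$ in $H(M)$ is therefore the ordered product of the terms of its parts. We have $|\mathrm{Aut}(N(e)^t)|=\alpha(t,t)$ by Fact 2. For indecomposable $U$, one of $\mathrm{Hom}(N(e),U)$ and $\mathrm{Ext}^1(N(e),U)$ vanishes, so $\dim\mathrm{Hom}(N(e),M)=h(e)$. Consequently,
$$H(M)=\Pi_-(h)\,H^{\mathrm{reg}}(M)\,\Pi_+(h),\qquad\Omega=\Pi_-(0)\,H^{\mathrm{reg}}(0)\,\Pi_+(0).\tag{8}$$

For regular $N$, Facts 1 and 3 give $|\mathrm{Hom}(N,M)|=q^{\langle\underline N,g\rangle}|\mathrm{Hom}(N,M^{\mathrm{reg}})|$. Thus $H^{\mathrm{reg}}(M)=\theta(H^{\mathrm{reg}}(M^{\mathrm{reg}}))$, and (6) follows from (7) and (8).

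It remains to bound the running time. For fixed $q$, the Kronecker invariants are found in polynomial time by rank computations, Smith normal forms, and polynomial factorization. Each factor of $\beta_Q(\lambda,\kappa)$ involves only two consecutive parts of $\kappa'$. The coefficients of $G_p$ are therefore found by dynamic programming over $t$, recording $\kappa_1'$, $\kappa_t'$, and $\kappa_1'+\dots+\kappa_t'$.

Put $D=m+n$ and discard all exponents with a coordinate exceeding $D$. This leaves $O(D^5)$ coefficients in each series and $O(D^5)$ factors, so (6) requires polynomially many arithmetic operations. The coefficients of the factors have numerators of polynomial length and denominators dividing $\alpha(D,D)^5$. Every intermediate coefficient is a sum of at most $2^{\mathrm{poly}(D)}$ products of at most $5D$ of them, each multiplied by $\pm q^j$ with $|j|=O(D^2)$. All numbers thus have polynomial length. ∎

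Sorting homomorphisms by their images is a standard Hall algebra technique. See [17]–[19] for Hall algebra methods of counting subrepresentations.

If no block has more columns than rows, then $g=0$ and $h$ vanishes on $\Phi_+$, so (6) reduces to $\Pi_-(h)\,G\,\Pi_-(0)^{-1}$. In general, $J$ depends only on the block sizes, the three partitions $\lambda_{x_k}$, and the remaining pairs $(\deg p,\lambda_p)$. For fixed such data, $J$ is a rational function of $q$ that is integral at all large prime powers, and hence is a polynomial. This agrees with the existence of Hall polynomials for affine quivers [20].

A simpler expression holds for three square matrices at maximum distance from one another, such as three codewords of an MRD code with $m=n$ and minimum distance $n$. After an isometry, such centers are $I,C,0$, with $C$ and $C-I$ invertible. Let $\iota_t$ be the number of $t$-dimensional $C$-invariant subspaces, with $\iota_{-1}=0$. Prasad and Ram [21] proved that for $2b\le n$, the number of $b$-dimensional subspaces $U$ with $\dim(U+CU)=2b$ is
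$$\omega_b=q^{\binom b2}\sum_{t=0}^b(-1)^t(\iota_t-\iota_{t-1}){n-b-t\brack n-2b}q^{\binom{b-t+1}{2}}.$$

**Proposition 3.** *For the centers $I,C,0$, with $C$ and $C-I$ invertible,*
$$J(r_1,r_2,r_3)=\sum_{0\le b\le n/2}\omega_b\sum_{b\le e_1,e_2,e_3\le n}q^{n(n-w)}\frac{\alpha(n,w)}{\alpha(n,2b)}\prod_{i=1}^3\frac{\gamma(e_i,n-r_i)\,\alpha(e_i,b)}{\alpha(e_i,e_i)},$$
*where $w=e_1+e_2+e_3-b$.*

*Proof.* We count the tuples $(X,T_1,T_2,T_3)$ with $T_i\subseteq\ker(X-A_i)$ and $\dim T_i=e_i$. The $T_i$ meet pairwise trivially. Their relation space $R$, defined as in the proof of Proposition 1, lies in $Z=\{(-Cu,u,(C-I)u)\}$. Hence $R$ is determined by $U=\pi_2R$, and $U\cap CU=0$. There are $\omega_b$ such subspaces $U$ of dimension $b$.

Given $U$, the $T_i$ must contain $CU$, $U$, and $(C-I)U$, respectively, and their sum must have dimension $w$. To obtain them, we extend fixed bases of these three subspaces by $w-2b$ vectors in all, independent modulo $U+CU$. This can be done in $\alpha(n,w)/\alpha(n,2b)$ ways, and each triple arises $\prod_i\alpha(e_i,e_i)/\alpha(e_i,b)$ times. Since $R\subseteq Z$, the conditions on $X$ are consistent, and they leave $q^{n(n-w)}$ choices. Applying (1) completes the proof. ∎

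In particular, for even $n$ the three balls of radius $n/2$ have exactly $\omega_{n/2}$ common points.

## V. Intersection and Union of Four Balls

We now show that Propositions 1 and 2 have no efficient counterparts for four balls unless P = NP. The construction describes the common points by two operators instead of one.

**Lemma 3.** *Let $n$ be even, and let $C,Q\in\mathbb F^{n\times n}$ be such that $C$, $C-I$, $Q$, $Q-I$, and $Q-C$ are invertible. Then*
$$A_1=Q^{-1},\qquad A_2=(Q-I)^{-1},\qquad A_3=(Q-C)^{-1},\qquad A_4=0$$
*are pairwise at distance $n$. The common points of the balls $B(A_i,n/2)$ are in bijection with the $C$-invariant subspaces $T$ of dimension $n/2$ for which the map $T\to\mathbb F^n/T$ induced by $Q$ is bijective.*

*Proof.* The automorphism $(u,v)\mapsto(Qu-v,u)$ of $\mathbb F^n\oplus\mathbb F^n$ sends $\Gamma(Q)$ to $\Gamma_\infty$. It sends the pairwise complementary subspaces $\Gamma(0),\Gamma(I),\Gamma(C),\Gamma_\infty$ to the graphs of $A_1,A_2,A_3,A_4$. This proves the claim about distances. It also identifies the common points with the $n$-dimensional subspaces $W$ that meet each of these four subspaces in dimension at least $n/2$ and meet $\Gamma(Q)$ trivially.

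The conditions for $\Gamma(0)$ and $\Gamma_\infty$ say that $W=T\oplus T'$ with $\dim T=\dim T'=n/2$. The condition for $\Gamma(I)$ then says that $T'=T$, and the condition for $\Gamma(C)$ says that $CT\subseteq T$. Finally, $W\cap\Gamma(Q)=0$ means that $Qu\notin T$ for all nonzero $u\in T$. ∎

**Proposition 4.** *Fix a prime power $q$. Given four matrices in $\mathrm{GF}(q)^{n\times n}$ that are pairwise at distance $n$, with $n$ even, consider the balls of radius $n/2$ around them.*

1. *Deciding whether the four balls have a common point is NP-complete.*
2. *Finding a rank median of the four centers is NP-hard.*
3. *Computing the volume of the intersection, or of the union, of the four balls is #P-complete under polynomial-time Turing reductions.*

*Proof.* Membership in NP and in #P is clear. We reduce from exact cover by 3-sets: given subsets $S_1,\dots,S_t$ of size three of a set of size $3k$, with $t\ge k$, choose $k$ of them that partition the set. This problem is NP-complete [22]. Its counting version is #P-hard, because counting perfect matchings in bipartite graphs is #P-complete [23], and each edge $uv$ can be replaced by the set $\{u,u',v\}$, where $u'$ is a copy of the left vertex $u$.

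Let $d=3c$ be the least positive multiple of 3 with $q^d\ge4td$, and let $\mathbb L=\mathrm{GF}(q^d)$. There are at least $q^d/(2d)\ge2t$ monic irreducible polynomials of degree $d$ over $\mathbb F$. Since $|\mathbb L|$ is polynomial in $t$, an exhaustive search finds $2t$ elements $\xi_a\in\mathbb L$ of degree $d$ with distinct minimal polynomials. We index them by the disjoint union of sets $\mathcal U$, $\mathcal S=\{1,\dots,t\}$, and $\mathcal V$, where $|\mathcal U|=k$ and $|\mathcal V|=t-k$.

Put $n=2td$, identify $\mathbb F^n$ with $\mathbb L^{\mathcal U}\oplus\mathbb L^{\mathcal S}\oplus\mathbb L^{\mathcal V}$, and let $C=\mathrm{diag}(\xi_a)$. The coordinates are pairwise nonisomorphic simple $\mathbb F[C]$-modules. The $C$-invariant subspaces of dimension $n/2$ are therefore the coordinate subspaces $\mathbb L^Y$ with $|Y|=t$.

Identify $\mathbb L^{\mathcal U}$ with $(\mathbb F^c)^{3k}$, with one copy of $\mathbb F^c$ for each element of the ground set. Define an $\mathbb F$-linear map $N$ as follows:

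- $N$ vanishes on $\mathbb L^{\mathcal U}$.
- $N$ maps the coordinate $s\in\mathcal S$ isomorphically onto the sum of the three copies of $\mathbb F^c$ indexed by $S_s$.
- $N$ maps $\mathbb L^{\mathcal V}$ to $\mathbb L^{\mathcal S}$ by the $t\times(t-k)$ Vandermonde matrix $(\xi_s^{\,j})$, where $s\in\mathcal S$ and $0\le j<t-k$.

Let $Q=N+\mathrm{diag}(\eta_a)$, where $\eta_a\in\mathbb L\setminus\{0,1,\xi_a\}$. Since $N$ is strictly block triangular, the hypotheses of Lemma 3 hold.

The map $\mathbb L^Y\to\mathbb F^n/\mathbb L^Y$ induced by $Q$ is also the one induced by $N$. The columns of $N$ indexed by $\mathcal U$ and its rows indexed by $\mathcal V$ vanish. If this map is bijective, then $Y$ must avoid $\mathcal U$ and contain $\mathcal V$, so that $Y=\mathcal V\cup Y'$ with $Y'\subseteq\mathcal S$ and $|Y'|=k$.

For such a set $Y$, the map is the direct sum of an invertible Vandermonde map $\mathbb L^{\mathcal V}\to\mathbb L^{\mathcal S\setminus Y'}$ and a map $\mathbb L^{Y'}\to\mathbb L^{\mathcal U}$. The latter is bijective if and only if the sets $S_s$ with $s\in Y'$ form an exact cover. By Lemma 3, the number of common points equals the number of exact covers. This proves the claims about the intersection.

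For any $X$, the distances $\rho_i=\mathrm{rk}(X-A_i)$ satisfy $\rho_i+\rho_j\ge n$ for all $i\ne j$. Thus $\sum_i\rho_i\ge2n$, with equality if and only if every $\rho_i$ equals $n/2$. A median therefore reveals whether a common point exists.

Finally, in the inclusion-exclusion formula for the union, Proposition 2 gives every term in polynomial time except the fourfold intersection. The volume of the union hence determines that of the intersection in polynomial time. ∎

The polynomial dependence on $q$ is also lost for four balls. To illustrate this, let the characteristic be at least 5, and apply Lemma 3 with $C=\mathrm{diag}(2,2,-1,-1)$ and
$$Q=\begin{pmatrix}0&0&1&0\\0&1&0&1\\-1&0&0&-1\\0&-1&1&0\end{pmatrix}.$$
The determinants of $Q$, $Q-I$, and $Q-C$ are 1, 2, and 2.

The two eigenspaces of $C$ satisfy the condition of Lemma 3. The other invariant planes are $\langle(1,x,0,0),(0,0,1,y)\rangle$, where $x$ and $y$ range over the projective line. For these planes the induced map has determinant $x(1+y^2)-(x-y)^2$. Its discriminant in $x$ is $(y^2+1)(y^2+4y+1)$, which has four distinct roots. The determinant thus defines a smooth curve $\mathcal E$ of genus one in $\mathbb P^1\times\mathbb P^1$, and the four balls of radius 2 have exactly
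$$(q+1)^2+2-|\mathcal E(\mathrm{GF}(q))|$$
common points.

By Hasse's theorem, $a_q=q+1-|\mathcal E(\mathrm{GF}(q))|$ is $O(\sqrt q)$. It is unbounded along the powers of any given $q$, because $a_{q^2}=a_q^2-2q$. The volume is therefore not a polynomial in the field size along the extensions of any one field. For three fixed centers, in contrast, the volume is a polynomial along the extensions of any field over which the elementary divisors split.

Table I summarizes the results for fixed $q$. The first row is known [1], [2]. The second follows from Propositions 1 and 2, and the third from Proposition 4, since centers may be repeated. The hardness results concern balls with given centers. They do not address the maximum volume of a union over all choices of centers, which is the quantity bounded in [1, Lemma 2].

**Table I.** Intersections and unions of balls with rank radii over a fixed finite field.

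| Number of balls | Existence of a common point | Volume of the intersection or union |
|---|---|---|
| 2 | triangle inequality | polynomial time, from the distance |
| 3 | **conditions (3)** | **polynomial time, from the Kronecker invariants** |
| 4 or more | **NP-complete** | **#P-complete** |

## References

[1] M. Gadouleau and Z. Yan, "Bounds on covering codes with the rank metric," arXiv:0809.2968.

[2] M. Gadouleau and Z. Yan, "Packing and covering properties of rank metric codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] D. Silva, F. R. Kschischang, and R. Kötter, "A rank-metric approach to error control in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] V. Junnila, T. Laihonen, T. Lehtilä, and P. Padavu Devaraj, "The size of the intersection of $q$-ary Hamming balls," arXiv:2606.09158.

[5] J. Gramm, R. Niedermeier, and P. Rossmanith, "Fixed-parameter algorithms for closest string and related problems," *Algorithmica*, vol. 37, 2003.

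[6] J. P. Pereira Zanetti, P. Biller, and J. Meidanis, "Median approximations for genomes modeled as matrices," *Bull. Math. Biol.*, vol. 78, 2016.

[7] L. Chindelevitch, J. P. Pereira Zanetti, and J. Meidanis, "On the rank-distance median of 3 permutations," *BMC Bioinformatics*, vol. 19, Suppl. 6, art. 142, 2018.

[8] L. Chindelevitch, S. La, and J. Meidanis, "A cubic algorithm for the generalized rank median of three genomes," *Algorithms Mol. Biol.*, vol. 14, 2019.

[9] J. Barría and P. R. Halmos, "Weakly transitive matrices," *Illinois J. Math.*, vol. 28, 1984.

[10] A. R. Sourour, "Anti-invariant subspaces of maximum dimension," *Linear Algebra Appl.*, vol. 74, 1986.

[11] J. Ja'Ja', "Optimal evaluation of pairs of bilinear forms," *SIAM J. Comput.*, vol. 8, 1979.

[12] I. Cabral and F. C. Silva, "Similarity invariants of completions of submatrices," *Linear Algebra Appl.*, vol. 169, 1992.

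[13] M. Dodig and M. Stošić, "Similarity class of a matrix with prescribed submatrix," *Linear Multilinear Algebra*, vol. 57, 2009.

[14] V. Dlab and C. M. Ringel, *Indecomposable Representations of Graphs and Algebras*, Mem. Amer. Math. Soc., no. 173, 1976. See also M. Auslander, I. Reiten, and S. O. Smalø, *Representation Theory of Artin Algebras*, Cambridge Univ. Press, 1995, Ch. VIII.

[15] L. M. Butler, *Subgroup Lattices and Symmetric Functions*, Mem. Amer. Math. Soc., no. 539, 1994.

[16] C. Riedtmann, "Lie algebras generated by indecomposables," *J. Algebra*, vol. 170, 1994.

[17] P. Caldero and M. Reineke, "On the quiver Grassmannian in the acyclic case," arXiv:math/0611074.

[18] C. Szántó, "On the cardinalities of Kronecker quiver Grassmannians," arXiv:0903.1928.

[19] J. Fei, "Counting using Hall algebras I. Quivers," arXiv:1111.6452.

[20] A. Hubery, "Hall polynomials for affine quivers," arXiv:math/0703178.

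[21] A. Prasad and S. Ram, "Enumeration of anti-invariant subspaces and Touchard's formula for the entries of the $q$-Hermite Catalan matrix," arXiv:2304.13947.

[22] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[23] L. G. Valiant, "The complexity of computing the permanent," *Theoret. Comput. Sci.*, vol. 8, 1979.
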